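# The Price of Noise Adaptivity: Exact Damping Exponents for Closed-Loop Left–Right Preconditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Yuan state the stationarity rate $\widetilde{\mathcal O}(T^{-1/2}+\sigma^{1/2}T^{-1/4})$ for NABLA, a blockwise left–right preconditioned method. The two terms hide powers $\varepsilon^{-a}$ and $\varepsilon^{-b}$ of the damping parameter, with $(a,b)=(3,3/2)$ in their analysis. We determine how far these powers can be lowered in dimension-free bounds, up to logarithms, for normalized smooth problems whose stochastic gradients have bounded Frobenius norm along the run. With the default learning rate, the exact exponents are $(1,1/2)$. Over all nonincreasing stepsizes driven by the history of gradient norms, with second-moment weights at least $1/t$, a pair is attainable if and only if $a,b\ge1/4$ and $a+2b\ge1$. Knowing $\sigma$ permits $(1/4,1/4)$, so adaptivity has a polynomial price within this class. The whole frontier is attained by rescaling and capping NABLA's coefficient and increasing the weight of its running average. Rules that use only the cumulative energy, and decay no faster than its reciprocal, have the strictly worse frontier $a+b\ge3/4$, which a cube-root rule attains.

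## 1 Introduction

The object of study is the smooth nonconvex problem
$$\min_{X\in\mathbb R^{m\times n}} f(X):=\mathbb E_\xi[f(X;\xi)],\tag{1}$$
accessed through stochastic gradients with variance at most $\sigma^2$. A method is judged by the expected gradient norm, averaged over its first $T$ iterates.

NABLA (Li and Yuan 2026) couples damped Shampoo-type preconditioners with a scalar coefficient computed from the cumulative gradient energy and its running average. Its guarantee has the optimal powers of $T$ with and without noise. However, the constant in front of $T^{-1/2}$ is of order $\varepsilon^{-3}$, while the default damping is $\varepsilon=10^{-6}$. We therefore ask which bounds of the form
$$\widetilde{\mathcal O}\big(\varepsilon^{-a}T^{-1/2}+\varepsilon^{-b}\sigma^{1/2}T^{-1/4}\big)\tag{2}$$
can be reached by a better analysis or a better feedback rule.

The obstacle is that a gradient norm does not reveal how the preconditioner will act. A gradient of constant size concentrated on one entry is multiplied by about $1$. One of the same size spread over many entries is multiplied by about $\varepsilon^{-1/2}$. Steps long enough to follow a concentrated signal therefore let diffuse noise push the objective up, and the lost height must be descended later.

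**Table 1:** Exponents in (2) under the assumptions of Section 3. The last four rows give exact regions.

| Rule or class | Attainable $(a,b)$ | Least $\max(a,b)$ |
|---|---|---|
| NABLA, constants of Li and Yuan | $(3,3/2)$ | $3$ |
| NABLA, $\theta=1$ (Theorem 1) | $a\ge1,\ b\ge1/2$ | $1$ |
| NABLA, $\theta=\sqrt\varepsilon$ (Theorem 1) | $a\ge1/2,\ b\ge1/4$ | $1/2$ |
| All energy rules (Theorem 3) | $a,b\ge1/4,\ a+b\ge3/4$ | $3/8$ |
| All norm rules (Theorem 2) | $a,b\ge1/4,\ a+2b\ge1$ | $1/3$ |

The paper makes three contributions, each valid for all block sizes.

- We find the exact exponents of NABLA for every learning rate $\theta=\varepsilon^r$, $r\ge0$. At $\theta=1$, its averaged gradient can remain of constant size after nearly $\varepsilon^{-2}$ iterations on a noiseless scalar problem.
- We find the exact trade-off for the norm rules of Section 4. A reweighted NABLA coefficient attains all of it.
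- We find the exact trade-off for energy rules, and it is strictly worse. The running average changes the published stepsize only by a constant factor, but with a larger weight it yields a polynomial improvement.

Sections 2–4 cover earlier work, assumptions and feedback rules. Section 5 states the results, Section 6 delimits them, and Section 7 concludes.

## 2 Related Work

The closest results fall into three groups.

Scalar feedback methods include AdaGrad-Norm, whose nonconvex analysis is due to Ward, Wu and Bottou (2020). OptEMA (Yuan 2026) adds a running average with weight $\tau\in[0,1]$ to that coefficient, and NABLA uses $\tau=1$. Our optimal norm rule is a capped version of the same formula with $1\le\tau\le\varepsilon^{-1/2}$.

Analyses of preconditioned methods treat damping in different ways. Défossez et al. (2022) obtain logarithmic dependence for diagonal methods with prescribed schedules. Li, Dong and Lin (2026) analyze an AdamW-style version of Shampoo (Gupta, Koren and Singer 2018). Their parameters are tuned to the noise level and horizon, and their worst-case bound has a factor $\varepsilon^{-1/2}$. Our upper bounds borrow windows of length inversely proportional to the stepsize from Koloskova et al. (2024), and the dyadic decomposition from the Rademacher–Menshov inequality. We combine these with an operator summation by parts that handles the correlation between preconditioner and noise pathwise.

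Among lower bounds, Arjevani et al. (2023) show that $T^{-1/4}$ is optimal, and Jiang, Maladkar and Mokhtari (2024) give bounds specific to AdaGrad. Carmon and Hinder (2024) quantify a price of adaptivity in convex optimization. Drori and Shamir (2020) raise the objective along an SGD trajectory by injecting noise in fresh directions, and our Lemma 5 builds on their device. The additional ingredients here are the unequal action of the preconditioner on signal and noise, and the comparison of one rule across noise levels.

## 3 Preliminaries

The symbols $\|\cdot\|$ and $\|\cdot\|_{\rm sp}$ denote the Frobenius and spectral norms. Write $G_t=\nabla f(X_t;\xi_t)$, $\mu_t=\nabla f(X_t)$ and $\nu_t=G_t-\mu_t$. The samples are i.i.d. and generate the filtration $(\mathcal F_t)$. For $\varepsilon\in(0,1]$, set
$$\kappa=\varepsilon^{-1/2},\qquad \mathsf L=\ln(eT/\varepsilon).$$
The notation $\widetilde{\mathcal O}$ hides a constant and a fixed power of $\mathsf L$, uniformly in $\varepsilon,T,\sigma,m,n$.

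**Assumption 1 (Initial Gap).** $f(X_1)-\inf f\le1$.

**Assumption 2 (Noise).** At every $X$, the stochastic gradient is unbiased and has variance at most $\sigma^2$, where $\sigma\in[0,1]$.

**Assumption 3 (Smoothness).** $\nabla f$ is $1$-Lipschitz.

**Assumption 4 (Bounded Gradients).** $\|\nabla f(X;\xi)\|_{\rm sp}\le1$ everywhere, and $\|G_t\|\le1$ almost surely for $t\le T$.

These are the assumptions of Li and Yuan with unit constants, plus a Frobenius bound along the run as in Yuan (2026). That bound takes the place of their constant $\hat G$, which we read as $1$ in Table 1.

For a given method, let $\operatorname{Err}(T,\sigma)$ be the supremum of
$$\operatorname{err}:=\mathbb E\Big[\frac1T\sum_{t\le T}\|\mu_t\|\Big]$$
over all dimensions and all problems satisfying Assumptions 1–4. The method **attains** $(a,b)\in[0,\infty)^2$ if $\operatorname{Err}(T,\sigma)$ is bounded by (2) for all $\varepsilon,T,\sigma$.

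## 4 The Feedback Rules

### 4.1 The Preconditioned Recursion

Fix $\alpha\in(0,1]$ and $p,q\ge0$ with $p+q=1/2$. Let $\mathcal P_k$ keep the diagonal blocks of size $k$. Starting from $M_0=L_0=R_0=0$, every method below runs
$$\begin{aligned}
M_t&=(1-\alpha)M_{t-1}+\alpha G_t,\\
L_t&=(1-\beta_t)L_{t-1}+\beta_t\mathcal P_{k_1}(G_tG_t^\top),\\
R_t&=(1-\beta_t)R_{t-1}+\beta_t\mathcal P_{k_2}(G_t^\top G_t),\\
X_{t+1}&=X_t-\eta_t\mathcal Q_tM_t,\qquad \mathcal Q_tM:=(L_t+\varepsilon I)^{-p}M(R_t+\varepsilon I)^{-q}.
\end{aligned}\tag{3}$$
Put $\mathbb G_t=\sum_{j\le t}\|G_j\|^2$ and $\mathbb M_t=\sum_{j\le t}\|M_j\|^2$. Convexity and the identity $\alpha G_t=M_t-(1-\alpha)M_{t-1}$ give
$$\tfrac{\alpha^2}{4}\mathbb G_t\le\mathbb M_t\le\mathbb G_t.\tag{4}$$

### 4.2 Two Classes of Scalar Feedback

A **norm rule** chooses $\beta_t\in[1/t,1]$ and a nonincreasing $\eta_t>0$ as deterministic functions of $\varepsilon$ and $(\|G_j\|,\|M_j\|)_{j\le t}$, subject to
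$$\Phi_t\le\eta_t\le\Lambda\Phi_t,\qquad \Phi_t=\Phi_t(\varepsilon;\|G_1\|,\dots,\|G_t\|).$$
The functions $\Phi_t$ are arbitrary, and $\Lambda$ is a constant independent of $\varepsilon$. Momentum norms may thus affect the stepsize by a constant factor. The condition on $\beta_t$ admits plain averaging and bias-corrected exponential averaging.

An **energy rule** is a norm rule with $\Phi_t=\phi(\mathbb G_t)$, where $\phi$ is nonincreasing and $(1+S)\phi(S)$ is nondecreasing. The function $\phi$ may depend on $\varepsilon$.

### 4.3 Two Explicit Rules

For $\tau\ge1$, the rule **NABLA$_\tau$** is
$$\eta_t=\theta\gamma_t,\quad \beta_t=\gamma_{t-1},\quad \gamma_0=1,\quad
\gamma_t^2=\min\Big\{1,\frac{1+\tau\mathbb M_t/t}{1+\mathbb M_t}\Big\}.\tag{5}$$
At $\tau=1$ the cap is inactive, and (5) is Algorithm 1 of Li and Yuan. Their text and appendix also use a gradient-based memory and a lagged stepsize. By (4), these variants are energy rules too.

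For $\sqrt\kappa\le A\le\kappa$ and the constant $c_0$ of Lemma 1 below, the **cube-root rule** is
$$\eta_t=\frac{c_0}{\psi(\mathbb G_t)},\quad
\beta_t=\max\Big\{\frac1t,\frac{\kappa}{\psi(\mathbb G_{t-1})}\Big\},\quad
\psi(S)=A^2\max\Big\{\Big(1+\frac S{A^2}\Big)^{1/3},\sqrt{\varepsilon S}\Big\}.\tag{6}$$
Neither rule uses $T$ or $\sigma$.

## 5 Convergence Guarantees and Lower Bounds

**Notation.** Positive constants $c,C$ depend only on $\alpha$ and $\Lambda$ and may change between lines. Define
$$\mathcal D=\sum_{t\le T}\eta_t\langle\mu_t,\mathcal Q_t\mu_t\rangle,\qquad D=\sum_{t\le T}\langle\mu_t,\mathcal Q_t\mu_t\rangle\le\mathcal D/\eta_T .$$

The factor $\varepsilon^{-3}$ in the original analysis comes from bounding $\mathcal Q_t-\mathcal Q_{t-1}$ one step at a time. The first lemma avoids that estimate.

**Lemma 1 (Weighted Descent, Proof in Appendix B.1).** There is $c_0=c_0(\alpha)\in(0,1]$ with the following property. Suppose that $\beta_t$ is predictable, $\eta_t$ is adapted and nonincreasing, and for some $\vartheta\ge c_0$,
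$$\beta_1=1,\qquad 0\le\beta_{t+1}^{-1}-\beta_t^{-1}\le1,\qquad \kappa\eta_t\le\vartheta\beta_t.\tag{7}$$
Let the number $\Omega\ge1$ satisfy $\mathbb E[\sum_{t=j+1}^T\beta_t^2\|\nu_t\|^2\mid\mathcal F_j]\le\Omega$ for all $j\ge0$. If $\vartheta>c_0$, assume also that $\sum_{t\le T}\beta_t^2\|G_t\|^2\le\Omega$ almost surely. Then
$$(\mathbb E\mathcal D^2)^{1/2}\le C\vartheta^2\Omega\ln^2(2T).$$

The next lemma converts this estimate into a gradient bound.

**Lemma 2 (Conversion, Proof in Appendix B.2).**

(a) $\operatorname{err}\le C\sqrt{\mathbb ED/T}$.

(b) If $\beta_t$ is nonincreasing and $\beta_T\ge T^{-1/2}$, then
$$\operatorname{err}\le C\Big(T^{-1/2}+\mathbb ED/T+\sqrt{(\sqrt\varepsilon+\sigma)\,\mathbb ED/T}\Big).$$

(c) Suppose $1/\eta_T\le C\psi(\mathbb G_T)$ for a nondecreasing function $\psi$ with $\psi(\lambda S)\le\sqrt\lambda\,\psi(S)$ for $\lambda\ge1$. If numbers $h,D_*>0$ satisfy $(\mathbb E\mathcal D^2)^{1/2}=\widetilde{\mathcal O}(h)$ and $h\psi(D_*+\sigma^2T)\le CD_*$, then $\mathbb ED=\widetilde{\mathcal O}(D_*)$.

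For the lower bounds, we build a noiseless and a noisy problem with identical gradient norms. Fix a norm rule, put $s=1/8$, and evaluate $\Phi_t$ on the history $\|G_j\|\equiv\sqrt2s$.

**Lemma 3 (Noiseless Obstruction, Proof in Appendix B.3).** If $\varepsilon\le c$ and $\sum_{t\le T}\min\{\Phi_t,\sqrt\varepsilon\}\le c$, then $\operatorname{Err}(T,0)\ge s$.

**Lemma 4 (Noisy Obstruction, Proof in Appendix B.4).** Let $0<g\le s$ and $\varepsilon\ln^2(2T)\le c$. If
$$g^2\sum_{j\le t}\Phi_j\le c\Big(1+\kappa^2\sum_{j\le t}\Phi_j^2\Big)\quad\text{for all }t\le T,\tag{8}$$
then $\operatorname{Err}(T,1)\ge g/2$.

We can now state the main results, all under Assumptions 1–4. The first concerns the published algorithm.

**Theorem 1 (Exact Exponents of NABLA, Proof in Appendix B.5).** Let $\theta=\varepsilon^r$ with $r\ge0$, and put $r_*=\max\{r,1-r\}$. NABLA$_1$ attains $(a,b)$ if and only if $a\ge r_*$ and $b\ge r_*/2$. The condition on $a$ is necessary already for $m=n=1$ and $\sigma=0$.

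The second allows any norm rule.

**Theorem 2 (Frontier of Norm Rules, Proof in Appendix B.6).** Some norm rule attains $(a,b)$ if and only if
$$a\ge\tfrac14,\qquad b\ge\tfrac14,\qquad a+2b\ge1.$$
For $a\in[\frac14,\frac12]$, NABLA$_\tau$ with $\theta=c_0\sqrt\varepsilon$ and $\tau=\varepsilon^{2a-1}$ attains $(a,\frac{1-a}2)$.

The third measures the loss from using cumulative energy alone.

**Theorem 3 (Frontier of Energy Rules, Proof in Appendix B.7).** Some energy rule attains $(a,b)$ if and only if
$$a\ge\tfrac14,\qquad b\ge\tfrac14,\qquad a+b\ge\tfrac34.$$
For $a\in[\frac14,\frac12]$, the cube-root rule with $A=\varepsilon^{-a}$ attains $(a,\frac34-a)$.

The coupling of $a$ and $b$ is a cost of not knowing $\sigma$. If $\sigma$ is known, take $\beta_t=(1+\sigma^2(t-1))^{-1/2}$ and $\eta_t=c_0\sqrt\varepsilon\beta_t$. Lemma 1 with $\Omega=C\mathsf L$ gives $\mathbb ED=\widetilde{\mathcal O}(\kappa+\kappa\sigma\sqrt T)$, and Lemma 2(a) yields $a=b=1/4$. Keeping $a=1/4$ without knowing $\sigma$ forces $b\ge3/8$ for norm rules and $b\ge1/2$ for energy rules.

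## 6 Boundaries of the Results

Apart from the scalar examples of Theorem 1, the hard problems have dimension growing with $1/\varepsilon$, and in the noisy cases with $T$. We do not claim the same frontiers in fixed dimension. The noisy examples use state-dependent noise, and they satisfy the spectral bound everywhere but the Frobenius bound only along the run.

The lower bounds concern recursion (3) and the classes of Section 4.2. They do not cover increasing stepsizes or feedback from preconditioned updates. We have not determined the exact logarithmic factors.

## 7 Conclusion

In the dimension-free setting, a sharper analysis lowers NABLA's worst damping exponent from $3$ to $1$, and tuning $\theta$ lowers it to $1/2$. The best energy rule reaches $3/8$. A heavier running average reaches $1/3$, and no norm rule does better.

# Appendix

Appendix A builds the hard problems and checks the two explicit rules. Appendix B proves the statements of Section 5.

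## A Notation and Supporting Lemmas

### A.1 Channels

All hard problems have $m=n$ and $X_1=0$. A *channel of width $d$* is a diagonal matrix $U$ with $d$ entries equal to $d^{-1/2}$ and all others zero. Its coordinate is $\langle U,X\rangle$. Different channels have disjoint supports.

If all stochastic gradients are combinations of channels, then $L_t=R_t$ is diagonal. For every $k_1,k_2,p,q$, a channel receiving gradient components $g_1,g_2,\dots$ therefore moves by
$$-\eta_t\,m_t\big/\sqrt{\varepsilon+v_t/d},$$
where $m_t=(1-\alpha)m_{t-1}+\alpha g_t$ and $v_t=(1-\beta_t)v_{t-1}+\beta_tg_t^2$. Since $\beta_1=1$, the number $v_t$ is a convex combination of $g_1^2,\dots,g_t^2$.

A channel is *narrow* if $d=1$ and *wide* if $d\ge1/\varepsilon$. In a wide channel, $(\varepsilon+v_t/d)^{-1/2}\in[\kappa/\sqrt2,\kappa]$.

A *profile* is a function $F$ of the coordinates $z$ of one or two channels such that $F(0)=0$, $\|\nabla F\|\le\frac14$, and $\nabla F$ is $\frac14$-Lipschitz.

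### A.2 Supporting Lemmas

**Lemma 5 (Terraces).** Let $F$ be a profile, let $N\ge0$ and $\ell_1,\dots,\ell_N>0$, and put $H_t=\frac1{16}\sum_{j\le t}\ell_j^2$. Add sufficiently wide channels $y_1,\dots,y_N$. Say that a point has *level* $t$ if $|y_j|\ge\ell_j$ for $j\le t$ and $y_j=0$ for $j>t$.

There is a $1$-smooth $f\ge-1$ with $f(0)=0$ and $\|\nabla f\|_{\rm sp}\le\frac14$ such that, at each point of level $t$, $\nabla f=\lambda\nabla F$ with $\lambda\in[0,1]$. Moreover, $\lambda=1$ if $F+H_t\ge-\frac12$.

*Proof.* Define $\Psi$ by $\Psi''(u)=(2-4|u+1|)_+$ and $\Psi(u)=-1$ for $u\le-\frac32$. Then $0\le\Psi'\le1$, and $\Psi(u)=u$ for $u\ge-\frac12$. The function $\Psi''$ has total variation $4$, and $\int(\Psi'')^2\le2$. Let
$$h_j(y)=\tfrac14\int_0^{|y|}\big(\min\{u,\ell_j-u\}\big)_+\,du,\qquad \bar h_j=\ell_j^2/16 .$$
Then $0\le h_j\le\bar h_j$, $|h_j''|\le\frac14$ and $(h_j')^2\le\bar h_j/4$. Set
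$$f=\Psi(F)+\sum_{j\le N}\frac{h_j(y_j)}{\bar h_j}\big[\Psi(F+H_j)-\Psi(F+H_{j-1})\big].$$
Clearly $f\ge-1$ and $f(0)=0$. At level $t$, every $h_j'(y_j)$ vanishes and the sum telescopes, so $\nabla f=\Psi'(F+H_t)\nabla F$.

As a function of $(F,y)$, $f$ satisfies $0\le\partial_Ff\le1$, $|\partial_F^2f|\le4$ and $|\partial_{y_j}f|\le\ell_j/8$. Its $y$-Hessian is diagonal with entries of size at most $\frac14$. By Cauchy–Schwarz,
$$\sum_j(\partial_F\partial_{y_j}f)^2\le\sum_j\frac{(h_j')^2}{\bar h_j}\int_{H_{j-1}}^{H_j}\Psi''(F+u)^2du\le\tfrac12 .$$
In the variables $(z,y)$, the gradient is locally Lipschitz. Almost everywhere, the diagonal Hessian blocks have norm at most $\frac12$ and the off-diagonal block has norm at most $\frac14$. Hence $f$ is $1$-smooth. Widths of at least $\max_j\ell_j^2$ give the spectral bound. ∎

**Lemma 6 (Prescribing the Noise).** Take $f$ from Lemma 5, finitely many distinct points $X^i$, and centered random matrices $V^i(\xi)$ with $\|V^i\|\le\frac12$ and $\mathbb E\|V^i\|^2\le\sigma^2$. There are sample functions satisfying Assumption 2 and the spectral bound of Assumption 4, with $\nabla f(X^i;\xi)=\nabla f(X^i)+V^i(\xi)$.

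*Proof.* Choose $\varrho$ so that the balls of radius $\varrho$ about the $X^i$ are disjoint, and set
$$f(X;\xi)=f(X)+\sum_i\langle V^i(\xi),X-X^i\rangle\big(1-\|X-X^i\|^2/\varrho^2\big)_+^2 .$$
With $u=\|X-X^i\|^2/\varrho^2\le1$, the gradient of the $i$th term is a symmetric operator applied to $V^i$. Its eigenvalues are $(1-u)^2$ and $(1-u)(1-5u)$, both in $[-1,1]$. At $X^i$ it is the identity. ∎

**Lemma 7 (Ramp).** Let $\varepsilon\le1/64$, let $N\ge\kappa$ be an integer, and put $T=2N$. For $0<\bar g\le\frac18$, define
$$g_t=\sqrt\varepsilon+\bar g\,(t-N)_+/N .$$
Feed $-g_t$ to a narrow channel under a norm rule. Suppose that the resulting $\eta_t,\beta_t$ are deterministic and that $\bar g\le\alpha N\eta_T/8$.

Then the steps $d_t=z_{t+1}-z_t$ satisfy $d_t\ge\alpha\eta_t/\sqrt2$, and $d_t\le\eta_t$ for $t\le N$. There is a decreasing profile $F$, linear on $[0,z_N]$, with $F'(z_t)=-g_t$ and
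$$-F(z_T)\le C\Big(N\mathsf L\sum_{t\le T}\eta_t^2g_t^2\Big)^{1/2}.$$
The average of $g_1,\dots,g_T$ is at least $\bar g/4$.

*Proof.* Since $g_t$ is nondecreasing, $\alpha g_t\le|m_t|\le g_t$ and $\max\{\varepsilon,v_t\}\le g_t^2$. This gives the bounds on $d_t$.

Let $F'$ interpolate the values $-g_t$ linearly and be constant outside $[z_1,z_T]$. Its slopes have size at most $\bar g/(Nd_t)\le\frac14$.

Because $\beta_t\ge1/t$ and $g_t^2\ge v_{t-1}$, induction gives $v_t\ge\frac1t\sum_{j\le t}g_j^2$. Hence $\sum_tg_t^2/v_t\le T\mathsf L$. Since $g_{t+1}\le2g_t$,
$$-F(z_T)\le2\sum_td_tg_t\le2\sum_t\eta_tg_t\cdot\frac{g_t}{\sqrt{v_t}},$$
and Cauchy–Schwarz gives the claim. The bound on the average follows by direct summation. ∎

**Lemma 8 (The Explicit Rules).** Rule (5) is a norm rule, and an energy rule when $\tau=1$. It satisfies (7) with $\vartheta=\max\{c_0,\kappa\theta\}$, and
$$\gamma_t^2\ge\max\Big\{\frac1{1+\mathbb G_t},\min\Big\{1,\frac\tau t\Big\}\Big\},\qquad \beta_t^2\le\frac C{1+\mathbb G_t}+\frac{2\tau}t.\tag{9}$$
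Rule (6) is an energy rule satisfying (7) with $\vartheta=c_0$.

*Proof.* For (5), we have $\gamma_t^{-2}=\max\{1,\Gamma(t,\mathbb M_t)\}$ with $\Gamma(t,S)=t(1+S)/(t+\tau S)$. Here $\Gamma\le1$ when $t\le\tau$, and
$$\partial_t\Gamma=\frac{\tau S(1+S)}{(t+\tau S)^2}\in[0,1],\qquad \partial_S\Gamma=\frac{t(t-\tau)}{(t+\tau S)^2}\in[0,1]\quad(t\ge\tau).$$
So $\gamma_1=1$, and $\gamma_t^{-2}$ increases by an amount in $[0,2]$ at each step. This yields (7), and hence $\beta_t\ge1/t$.

For $\lambda\ge1$ we have $\Gamma(t,\lambda S)\le\lambda\Gamma(t,S)$. By (4), replacing $\mathbb M_t$ with $\mathbb G_t$ therefore changes $\gamma_t$ by a factor of at most $2/\alpha$. When $\tau=1$, we may take $\phi(S)=\theta(1+S)^{-1/2}$.

The fraction in (5) is a convex combination of $1$ and $\tau/t$, with weight $(1+\mathbb M_t)^{-1}$ on $1$. Together with (4) and $\|G_t\|\le1$, this proves (9).

For (6), the second branch of $\psi$ is active only when $S\ge\kappa^2$. Differentiating each branch shows that $\psi$ is increasing and $1$-Lipschitz, and that $(1+S)/\psi(S)$ is nondecreasing. Also $\psi\ge A^2\ge\kappa$. The claims follow. ∎

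## B Proofs for Section 5

### B.1 Proof of Lemma 1

Put $P_t=\eta_t\mathcal Q_t$ and $\|x\|_P^2=\langle x,Px\rangle$. Since $L_t+\varepsilon I\succeq(1-\beta_t)(L_{t-1}+\varepsilon I)$, and likewise for $R_t$, the Löwner–Heinz inequality gives
$$0\prec P_t\preceq\vartheta\beta_tI,\qquad \sqrt{1-\beta_t}\,P_t\preceq P_{t-1}.\tag{10}$$
Split the momentum as $M_t=w_t\mu_t+e_t+\zeta_t$, where $w_t=1-(1-\alpha)^t\in[\alpha,1]$ and
$$e_t=\sum_{j\le t}\alpha(1-\alpha)^{t-j}(\mu_j-\mu_t),\qquad \zeta_t=\sum_{j\le t}\alpha(1-\alpha)^{t-j}\nu_j .$$
Smoothness gives $\|e_t\|\le\sum_{j<t}(1-\alpha)^{t-j}\|P_jM_j\|$, so
$$\mathcal E:=\sum_t\|e_t\|^2\le\alpha^{-2}\sum_t\|P_tM_t\|^2.\tag{11}$$
Until $c_0$ is fixed in Step 3, the constants $C$ do not depend on it.

**Step 1: windows.** Let $t_0$ be the first index with $\vartheta\beta_t\le c_0$, or $T+1$ if there is none. Put
$$\mathcal R=\vartheta^2\sum_{t<t_0}\beta_t^2(\|\mu_t\|^2+\|M_t\|^2).$$
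For $t<t_0$ we have $\vartheta\beta_t\le(\vartheta\beta_t)^2/c_0$. Smoothness therefore gives
$$f(X_{t_0})-f(X_1)+\sum_{t<t_0}\|\mu_t\|_{P_t}^2\le C\mathcal R/c_0.\tag{12}$$

Partition $\{t_0,\dots,T\}$ into consecutive windows. A window $W$ starting at $i$ has scale $\ell=\vartheta\beta_i$ and length $k=\lfloor c_0/\ell\rfloor\ge1$. The last window is truncated at $T$.

We have $k\ell\le c_0$ and $k\beta_i\le1$. By (7), $\beta_t\ge\beta_i/2$ for $t\le i+k$. If $k\ge2$, any product of at most $k$ factors $1-\beta_t$ with $t\ge i$ is at least $(1-1/k)^k\ge1/4$.

Let $k^-$ be the length of the preceding window $W^-$, with $k^-=1$ for the first window. The first window has $\ell\ge c_0/2$, and consecutive scales differ by a factor of at most $2$. Hence
$$k^-\ge c_0/(4\ell).\tag{13}$$

**Step 2: noise in a window.** Let $J=1+\lfloor\log_2T\rfloor$. For a dyadic interval $I=\{j2^l+1,\dots,(j+1)2^l\}$, write $\nu_I=\sum_{t\in I}\nu_t$. Viewing matrices as vectors, define
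$$\Sigma=J\sum_{I\subseteq W}\nu_I\nu_I^\top+\sum_{t\in W\cup\{i-1\}}\zeta_t\zeta_t^\top,\qquad N_W^2=\operatorname{tr}\Sigma .$$
For $t\in W$,
$$Z_t:=\sum_{j=i}^t\zeta_j=\sum_{j=i}^t\nu_j-\frac{1-\alpha}\alpha(\zeta_t-\zeta_{i-1}).$$
An interval is a disjoint union of at most $2J$ dyadic intervals, so $Z_tZ_t^\top\preceq C\Sigma$.

Let $\pi_t=\prod_{i<j\le t}(1-\beta_j)^{-1/2}$, which is nondecreasing and lies in $[1,2]$ on $W$. By (10), $P_t/\pi_t$ is nonincreasing. The sum $Z_t'=\sum_{j=i}^t\pi_j\zeta_j$ is a combination of the $Z_j$ with total absolute weight at most $3$, so $Z_t'Z_t'^\top\preceq C\Sigma$.

Summation by parts gives $\sum_{j=i}^tP_j\zeta_j=\sum_{j=i}^t\Delta_jZ_j'$, where $\Delta_j\succeq0$ and $\sum_j\Delta_j=P_i$. By Cauchy–Schwarz, for every $x$,
$$\Big\langle x,\sum_{j=i}^tP_j\zeta_j\Big\rangle^2\le\|x\|_{P_i}^2\sum_j\|Z_j'\|_{\Delta_j}^2\le C\|x\|_{P_i}^2\operatorname{tr}(P_i\Sigma)\le C\ell N_W^2\|x\|_{P_i}^2.\tag{14}$$
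This holds on every sample path.

**Step 3: descent.** Let $\mathcal D_W$ and $\mathcal E_W$ be the parts of $\mathcal D$ and $\mathcal E$ in $W$. Put $r_W=\max_{t\in W}\|X_{t+1}-X_i\|$ and $\mathcal Z=\sum_W\ell^2N_W^2$. The inequality $\|\sum_{t\in W}P_tx_t\|^2\le k\ell\sum_{t\in W}\|x_t\|_{P_t}^2$ and (14) give
$$r_W^2\le C(c_0\mathcal D_W+\mathcal E_W+\ell^2N_W^2).\tag{15}$$
By (11), $\alpha^2\mathcal E\le\mathcal R+3c_0\mathcal D+3c_0^2\mathcal E+3\mathcal Z$. For $c_0\le\alpha/3$, it follows that
$$\mathcal E\le C(c_0\mathcal D+\mathcal R+\mathcal Z).\tag{16}$$

For $t\in W$ we have $\|\mu_t-\mu_i\|\le r_W$, so Young's inequality gives
$$\langle\mu_i,P_t(w_t\mu_t+e_t)\rangle\ge\tfrac\alpha2\|\mu_t\|_{P_t}^2-C(\ell r_W^2+\|e_t\|^2).$$
Apply smoothness once across the whole window. With (14), the change of $f$ over $W$ is at most
$$-\tfrac\alpha2\mathcal D_W+C(r_W^2+\mathcal E_W)+C\sqrt\ell\,N_W\|\mu_i\|_{P_i}.\tag{17}$$
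By (13), the last term is at most $c_0k^-\|\mu_i\|_{P_i}^2+Cc_0^{-2}\ell^2N_W^2$.

If $k^-=1$, then $k^-\|\mu_i\|_{P_i}^2\le\mathcal D_W$. If $k^-\ge2$, then (10) gives $P_i\preceq2P_t$ for all $t\in W^-$, and so
$$k^-\|\mu_i\|_{P_i}^2\le4\mathcal D_{W^-}+4r_{W^-}^2 .$$
Sum (17) over the windows, add (12), and use (15), (16) and Assumption 1:
$$\tfrac\alpha2\mathcal D\le1+Cc_0\mathcal D+Cc_0^{-2}(\mathcal R+\mathcal Z).$$
Fix $c_0$ so small that $Cc_0\le\alpha/4$. Then $\mathcal D\le C(1+\mathcal R+\mathcal Z)$.

**Step 4: moments.** For dyadic $I\subseteq\{1,\dots,T\}$, put $\beta_I=\beta_{\min I}$ and
$$Y_I=\beta_I^2\|\nu_I\|^2\,\mathbf 1\{|I|\beta_I\le1\}\in[0,4],\qquad \mathcal N_l=\sum_{|I|=2^l}Y_I .$$
Since $\beta_t$ is nonincreasing, convexity gives $\sum\beta_t^2\|\zeta_t\|^2\le\mathcal N_0$ and $\sum\beta_t^2\|M_t\|^2\le\sum\beta_t^2\|G_t\|^2$. Every $I\subseteq W$ has $|I|\beta_I\le1$ and $\beta_i\le2\beta_I$. Also $\mathcal R=0$ when $\vartheta=c_0$. Therefore
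$$\mathcal Z\le C\vartheta^2J\sum_{l<J}\mathcal N_l,\qquad \mathcal R\le C\vartheta^2(\Omega+\mathcal N_0).$$

The weight in $Y_I$ is measurable before $I$ starts. When it is nonzero, $\beta_I\le2\beta_t$ throughout $I$. Martingale orthogonality thus gives
$$\mathbb E[Y_I\mid\mathcal F_{\min I-1}]\le4\,\mathbb E\Big[\sum_{t\in I}\beta_t^2\|\nu_t\|^2\Bigm|\mathcal F_{\min I-1}\Big].$$
So every tail of the sum $\mathcal N_l$ has conditional expectation at most $4\Omega$. Expanding the square yields
$$\mathbb E\mathcal N_l^2\le(4+8\Omega)\,\mathbb E\mathcal N_l\le48\Omega^2.$$
The triangle inequality in $L^2$ completes the proof. ∎

### B.2 Proof of Lemma 2

Let $v_t=\operatorname{tr}L_t=\operatorname{tr}R_t\le1$, so that $\mathcal Q_t\succeq(\varepsilon+v_t)^{-1/2}I$. Put $V=\sum_t\|\nu_t\|^2$, so that $\mathbb EV\le\sigma^2T$.

**Part (a).** We have $\sum_t\|\mu_t\|^2\le\sqrt2D$. Apply Cauchy–Schwarz.

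**Part (b).** Let $\omega=\sqrt\varepsilon+\sigma$ and $x_t=\sqrt{\omega^2+v_t}\in[\omega,3]$. Then $\sum_t\|\mu_t\|^2/x_t\le D$. Divide the identity $x_t^2=(1-\beta_t)x_{t-1}^2+\beta_t(\omega^2+\|G_t\|^2)$ by $x_t$, and use $x_t\ge\sqrt{1-\beta_t}\,x_{t-1}$. This gives
$$\frac{x_{t-1}}2\le\frac{x_{t-1}-x_t}{\beta_t}+\omega+\frac{2\|\nu_t\|^2}\omega+\frac{2\|\mu_t\|^2}{x_t}.$$
By summation by parts, the first terms on the right sum to at most $3/\beta_T\le3\sqrt T$. Hence $\mathbb E\sum_tx_t\le C(\sqrt T+\omega T+\mathbb ED)$. Conclude with $(\mathbb E\sum_t\|\mu_t\|)^2\le\mathbb ED\cdot\mathbb E\sum_tx_t$.

**Part (c).** We have $\mathbb G_T\le3D+2V$. With $y=D/D_*$ and $V'=V/(D_*+\sigma^2T)$, the hypotheses give $y\le C(\mathcal D/h)\sqrt{1+y+V'}$. Thus $y\le C(\mathcal D/h)^2+1+V'$. Take expectations. ∎

### B.3 Proof of Lemma 3

Feed the constant components $-s_1$ to a narrow channel and $-s_2$ to a wide one, where $s_2=s/\sqrt\kappa$ and $s_1^2+s_2^2=2s^2$. The narrow coordinate advances by at most $\eta_t$. The wide coordinate advances by an amount between $c\sqrt\kappa\Phi_t$ and $C\sqrt\kappa\Phi_t$.

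Let $\mathcal S$ be the set of values of the wide coordinate up to time $T+1$, and define
$$F(z,z')=-s_1z-s_2z'+\int_0^{z'}\min\{s,\tfrac14\operatorname{dist}(u,\mathcal S)\}\,du .$$
This is a profile, and it has the prescribed gradient at every iterate. For small $\varepsilon$, step $t$ changes $F$ by at least
$$-C\Phi_t+c\min\{\kappa\Phi_t^2,\sqrt\kappa\Phi_t\}\ge-C'\min\{\Phi_t,\sqrt\varepsilon\}.$$
The hypothesis therefore keeps $F\ge-\frac12$ at all iterates. Lemma 5 with $N=0$ realizes this run, and its gradient norm is always $\sqrt2s$. ∎

### B.4 Proof of Lemma 4

Apply Lemma 5 with $F(z)=-gz$ on a narrow channel, $N=T$ and $\ell_t=\alpha s\kappa\Phi_t/\sqrt2$. At a point of level $t-1$, let the oracle return two independent nonzero components:

- $\pm s$ on the narrow channel, with mean $\partial_zf\in[-g,0]$;
- $\pm s$ on channel $y_t$, with equal probabilities.

This gradient is unbiased and has norm $\sqrt2s$. Step $t$ moves $y_t$ by at least $\ell_t$, and later momentum moves it only farther from zero. By induction, $X_t$ always has level $t-1$. Only finitely many points are reachable, so Lemma 6 realizes the oracle with variance at most $1$.

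On the narrow channel, $v_t\equiv s^2$. The negative gradient component is $\lambda_tg+\chi_t$, where $\lambda_t\in[0,1]$ and the $\chi_t$ are martingale differences bounded by $\frac14$. By Azuma's inequality and a union bound, with probability at least $\frac12$,
$$\sum_{j\le t}\chi_j\le\sqrt{t\ln(2T)}\quad\text{for all }t\le T.$$
On this event, the partial sums of the moving averages of $\chi$ obey the same bound. Since $\eta_t$ is nonincreasing, summation by parts gives
$$gz_{t+1}\le C\sum_{j\le t}\Phi_j\Big(g^2+\sqrt{\ln(2T)/j}\Big)\le Cg^2\sum_{j\le t}\Phi_j+\tfrac12H_t+C\varepsilon\ln^2(2T).$$
The second step is Young's inequality, with $H_t=\frac{\alpha^2s^2}{32}\kappa^2\sum_{j\le t}\Phi_j^2$.

For a small enough constant in the hypotheses, the right side is at most $H_t+\frac12$. On this event, Lemma 5 then gives $\|\mu_t\|=g$ for every $t\le T$. ∎

### B.5 Proof of Theorem 1

Put $K=1/\theta+\theta\kappa^2$, so that $\varepsilon^{-r_*}\le K\le2\varepsilon^{-r_*}$.

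**Upper bound.** By (9) and $\sum_t\|G_t\|^2/(1+\mathbb G_t)\le\ln(1+T)$, we have $\sum_t\beta_t^2\|G_t\|^2\le C\mathsf L$. A conditional variance is at most the conditional second moment, so Lemma 1 applies with $\Omega=C\mathsf L$. Use Lemma 2(c) with
$$h=1+\kappa^2\theta^2,\qquad\psi(S)=\sqrt{1+S}/\theta,\qquad D_*=K^2+K\sigma\sqrt T.$$
Lemma 2(a) then gives the exponents $(r_*,r_*/2)$.

**Lower bound on $b$.** On the constant history, $\Phi_t$ is comparable to $\theta/\sqrt t$. Hence (8) holds with $g^2=cK/\sqrt T$. Take $T=\lceil\varepsilon^{-j}\rceil$ with $j$ fixed and large, and let $\varepsilon\to0$. The first term of (2) is then $o(g)$, so Lemma 4 forces $b\ge r_*/2$.

**Lower bound on $a$ for $r\ge1/2$.** Take $m=n=1$ and $f(z)=\Psi(-z/8)$. While $z\le4$, the gradient has size $1/8$ and step $t$ has length at most $C\theta/\sqrt t$. This lasts for at least $c\theta^{-2}$ steps, so $a\ge r$.

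**Lower bound on $a$ for $r<1/2$.** Fix $a'\in(\frac12,1-r)$, and put $N=\lceil\varepsilon^{-2a'}\rceil$ and $T=2N$. By (9), $N\eta_T\ge\theta\sqrt{N/2}\to\infty$ as $\varepsilon\to0$. So Lemma 7 applies with $m=n=1$ and $\bar g=1/8$.

Let $N_0=\lfloor\kappa^2/32\rfloor<N$. On $[0,z_{N_0+1}]$, add $\frac14\operatorname{dist}(z,\{z_1,\dots,z_T\})$ to $F'$. The result is still a profile and has the same derivatives at the iterates.

For $t\le N_0$ we have $\mathbb G_t\le1$, so $d_t\ge\alpha\theta/2$. Step $t$ now changes $F$ by
$$d_t^2/16-\sqrt\varepsilon\,d_t\ge d_t^2/32-8\varepsilon .$$
Thus $F\ge-\frac14$ at the iterates of this stage, and $F(z_{N_0+1})\ge c\theta^2\kappa^2-\frac14$.

Since $\sum_t\eta_t^2g_t^2\le C\theta^2\mathsf L$, Lemma 7 bounds all later descent by $C\theta\sqrt N\mathsf L=o(\theta^2\kappa^2)$. Hence $f=\Psi(F)$ realizes the run, and its averaged gradient is at least $1/32$. This forces $a\ge a'$. Let $a'\uparrow1-r$. ∎

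### B.6 Proof of Theorem 2

**Necessity.** Suppose a norm rule attains $(a,b)$. Fix $a'>a$ and put $T_0=\lceil\varepsilon^{-2a'}\rceil$. Then $\operatorname{Err}(T_0,0)\to0$ as $\varepsilon\to0$. Lemma 3 and Cauchy–Schwarz give
$$T_0\sqrt\varepsilon\ge c,\qquad \sum_{t\le T_0}\Phi_t\ge c,\qquad\sum_{t\le T_0}\Phi_t^2\ge c/T_0.\tag{18}$$
Letting $a'\downarrow a$ in the first inequality yields $a\ge1/4$.

By Cauchy–Schwarz, condition (8) follows from
$$g^4\varepsilon t\le c\Big(1+\kappa^2\sum_{j\le t}\Phi_j^2\Big)\quad\text{for all }t\le T.\tag{19}$$
This holds for $g=c(\varepsilon T)^{-1/4}$. Taking $T$ to be a large fixed power of $1/\varepsilon$ in Lemma 4 yields $b\ge1/4$.

If $a\ge1/2$, then $a+2b\ge1$ follows. Otherwise choose $a'<1/2$, $g=s$ and $T=\lfloor c\kappa^4/T_0\rfloor$, which exceeds $T_0$ for small $\varepsilon$. Condition (19) holds for $t\le T_0$ because $\varepsilon T_0\to0$. It holds for $T_0<t\le T$ by (18). Hence $\operatorname{Err}(T,1)\ge s/2$.

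The first term of (2) tends to zero at this horizon, so $4b\ge2-2a'$. Let $a'\downarrow a$.

**Sufficiency.** It suffices to treat the stated boundary pairs. Put $A=\kappa/\sqrt\tau=\varepsilon^{-a}$ and $B^2=\kappa\sqrt\tau=\varepsilon^{a-1}$. Then
$$\tau\le\kappa\le A^2,\qquad A\le B^2=A\tau.$$
Since $\operatorname{err}\le1$, we may assume that $T\ge A^2$ and $x:=B\sigma^{1/2}T^{-1/4}\le1$.

By (9), Lemma 1 applies with $\vartheta=c_0$ and $\Omega=C(1+\tau\sigma^2)\mathsf L$. Since $\gamma_T\ge\sqrt{\tau/T}$,
$$\mathbb ED=\widetilde{\mathcal O}\big((A+B^2\sigma^2)\sqrt T\big).\tag{20}$$
In particular, $\mathbb ED/T=\widetilde{\mathcal O}(A/\sqrt T+x^2)$, and $x^2\le x$. It remains to bound the last term in Lemma 2(b).

If $\sigma\ge\sqrt\varepsilon$, then (20) gives $(\sqrt\varepsilon+\sigma)\mathbb ED/T=\widetilde{\mathcal O}(x^2)$.

If $\sigma<\sqrt\varepsilon$, then $\Omega\le C\mathsf L$. By (9), Lemma 2(c) applies with $h=1$, $\psi(S)=\kappa\sqrt{1+S}$ and $D_*=\kappa^2+\kappa\sigma\sqrt T$. Therefore
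$$(\sqrt\varepsilon+\sigma)\mathbb ED/T=\widetilde{\mathcal O}(\kappa/T+\sigma/\sqrt T)=\widetilde{\mathcal O}(A^2/T+x^2).$$
In both cases, $\operatorname{err}=\widetilde{\mathcal O}(A/\sqrt T+x)$. ∎

### B.7 Proof of Theorem 3

**Necessity.** Suppose an energy rule attains $(a,b)$ with $a+b<3/4$. Choose $a'>a$ and $b'>b$ with $a'+b'<3/4$. By Theorem 2, both lie in $(\frac14,\frac12)$. Put $A=\varepsilon^{-a'}$ and $B=\varepsilon^{-b'}$, and let $\varepsilon$ be small.

All horizons below are $\mathcal O(\varepsilon^{-2})$, so we may replace $\mathsf L$ by $\ln(1/\varepsilon)$ at the cost of constants. Uniformly on these horizons,
$$\operatorname{Err}(T,\sigma)=o(1/\mathsf L)\,\big(AT^{-1/2}+B\sigma^{1/2}T^{-1/4}\big).\tag{21}$$

Define $\mathcal H(u)=1+\kappa^2\int_0^u\phi^2$. On the constant history, $\Phi_t=\phi(t/32)$. So (18) and the two monotonicity conditions on $\phi$ imply
$$\mathcal H(A^2)\ge c\kappa^2/A^2,\qquad S\phi(S)\ge c/\mathsf L\quad\text{for }S\ge A^2.\tag{22}$$

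Fix $u\in[A^2,B^4]$ and put $u^+=B^2\sqrt u\in[u,B^4]$. We claim that
$$\mathcal H(u^+)\ge\frac{c\kappa^2\mathcal H(u)^2}{\mathsf L\,u^+}.\tag{23}$$
The idea is that weak noise of total energy about $u$ raises the objective by about $\mathcal H(u)$. The rule must then be able to descend that height within about $u^+$ steps.

Let $N=\lceil u^+\rceil$, $T=2N$ and $\sigma^2=u/(16N)$. Then $N\ge\kappa$, and
$$\varepsilon\le A/(32B^2)\le\sigma^2\le1/16.$$
Feed the ramp of Lemma 7 to a narrow channel. For $t\le N$, also feed an independent fair sign $\pm\sigma$ to a fresh wide channel $y_t$.

The norms of $G_t$ and $M_t$ do not depend on the signs or the widths. Hence $\eta_t$, $\beta_t$ and $z_t$ are deterministic. Also $\mathbb G_T\le u/8+N/16\le u^+$, so (22) gives $\eta_T\ge c/(N\mathsf L)$. Lemma 7 therefore applies with $\bar g=c/\mathsf L$. Since $\sum_t\eta_t^2g_t^2\le\Lambda^2\int_0^{u^+}\phi^2$, it gives
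$$-F(z_T)\le C\big(\varepsilon u^+\mathsf L\,\mathcal H(u^+)\big)^{1/2}.\tag{24}$$

Use Lemma 5 with $\ell_t=\alpha\sigma\kappa\eta_t/\sqrt2$ for $t\le N$. The prescribed iterate $X_t$ has level $\min\{t-1,N\}$. For $t\le N$ we have $\mathbb G_t\le2\sigma^2t$. Since $\phi$ is nonincreasing and $\phi(S+1)\ge\phi(S)/2$,
$$H_N\ge c\kappa^2\int_0^{u/8}\phi^2\ge c(\mathcal H(u)-1).\tag{25}$$
For $t\le N$,
$$F(z_t)+H_{t-1}\ge\sum_{j<t}\big(c\kappa^2\sigma^2\eta_j^2-\sqrt\varepsilon\,\eta_j\big)\ge-\frac{CN\varepsilon^2}{\sigma^2}\ge-C\varepsilon^2B^4\ge-\tfrac12 .$$

Suppose that also $-F(z_T)\le H_N+\frac12$. Then Lemmas 5 and 6 realize the entire run, with zero noise at the points reached after time $N$. This gives $\operatorname{Err}(T,\sigma)\ge\bar g/4=c/\mathsf L$. But $AT^{-1/2}\le1$ and $B\sigma^{1/2}T^{-1/4}\le1$, which contradicts (21).

Hence $-F(z_T)>H_N+\frac12$. Combining this with (24) and (25) proves (23).

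Finally, define
$$\mathcal W(u)=\frac{c\kappa^6}{\mathsf L^3B^8}\cdot\frac{\mathcal H(u)^3}u,$$
where $c$ is the cube of the constant in (23). Since $(u^+)^4=B^8u^2$, inequality (23) says that $\mathcal W(u^+)\ge\mathcal W(u)^2$. By (22) and $a'+b'<3/4$, for small $\varepsilon$,
$$\mathcal W(A^2)\ge\frac{c\kappa^{12}}{\mathsf L^3(AB)^8}>1.$$
Fix such an $\varepsilon$ and iterate $u\mapsto u^+$ from $A^2$. The values of $\mathcal W$ tend to infinity while $u$ stays in $[A^2,B^4]$. This contradicts the continuity of $\mathcal W$.

**Sufficiency.** Use rule (6). Put $B^2=\kappa^3/A^2$, $u=\sigma^2T$ and $\gamma(S)=\kappa/\psi(S)\le1$. Then $\beta_t^2\le t^{-2}+\gamma(\mathbb G_{t-1})^2$ and $\gamma(S)\le2\gamma(S+1)$.

To bound $\Omega$, first note that the terms $t^{-2}$ contribute at most $2$. For the other terms, the steps with $\mathbb G_{t-1}>u$ contribute at most $u\gamma(u)^2$. On the remaining steps, bound the conditional variance by the conditional second moment and use
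$$\sum_t\gamma(\mathbb G_{t-1})^2\|G_t\|^2\,\mathbf 1\{\mathbb G_{t-1}\le u\}\le4\int_0^{u+1}\gamma^2 .$$
Thus Lemma 1 applies with $\Omega=C(1+\int_0^u\gamma^2)$. The bounds $\psi(S)\ge A^{4/3}S^{1/3}$ and $\psi(S)\ge A^2\max\{1,\sqrt{\varepsilon S}\}$ give $(\mathbb E\mathcal D^2)^{1/2}=\widetilde{\mathcal O}(h)$, where
$$h=\min\{1+\kappa^2A^{-8/3}u^{1/3},\ \kappa^4A^{-4}\}.$$

We check the hypothesis of Lemma 2(c) with $D_*=A^2+B^2\sqrt u$. Note that $A^2\le B^4$ and
$$A^2\sqrt{\varepsilon S}=A^{4/3}S^{1/3}(S/B^4)^{1/6}.$$

If $u\le B^4$, then $u\le D_*\le2B^4$. In this case $\psi(D_*+u)\le CA^{4/3}D_*^{1/3}$ and $h\le C(D_*/A^2)^{2/3}$.

If $u>B^4$, then $D_*\le2u$. In this case $\psi(D_*+u)\le CA^2\sqrt u/\kappa$ and $h\le\kappa^4A^{-4}$.

In both cases, $h\psi(D_*+u)\le CD_*$. Parts (c) and (a) of Lemma 2 give
$$\operatorname{err}=\widetilde{\mathcal O}\big(AT^{-1/2}+B\sigma^{1/2}T^{-1/4}\big),\qquad B=\varepsilon^{-(3/4-a)}.\qquad∎$$
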